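# The inverse of the $L_p$-star discrepancy for large $p$ and its transition at $p=d$

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification*: 11K38, 65D32, 65Y20.

## 1. Introduction

Let $\mathbf t_1,\dots,\mathbf t_n\in[0,1]^d$ be points with real coefficients $a_1,\dots,a_n$. Their *$L_p$-star discrepancy* is the norm in $L_p([0,1]^d)$ of the function

$$\mathbf x\mapsto x_1\cdots x_d-\sum_{i=1}^n a_i1_{[\mathbf 0,\mathbf x)}(\mathbf t_i).\tag{1}$$

For $n=0$ this norm equals $(p+1)^{-d/p}$, which we read as $1$ for $p=\infty$. The initial value can be very small, so errors are measured relative to it. For $\varepsilon\in(0,1)$, let $n_p(d,\varepsilon)$ be the smallest $n$ for which the discrepancy can be made at most $\varepsilon(p+1)^{-d/p}$. We write $n_p^+(d,\varepsilon)$ if the coefficients must be nonnegative, and $n_p^*(d,\varepsilon)$ if they must all equal $1/n$. Thus

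$$n_p(d,\varepsilon)\le n_p^+(d,\varepsilon)\le n_p^*(d,\varepsilon).\tag{2}$$

Heinrich, Novak, Wasilkowski and Woźniakowski (2001), cited below as HNWW, proved that for $p=\infty$ and small fixed $\varepsilon$ all three numbers are of order $d$. Their upper bound is $O(d\varepsilon^{-2})$. Hinrichs (2004) improved the lower bound to order $d\varepsilon^{-1}$, and Dick (2026a) showed that the exponent $2$ cannot be lowered.

For fixed finite $p$ the known results are negative. With nonnegative coefficients the growth in $d$ is exponential. This was proved by Woźniakowski (1999) for $p=2$, by Novak and Pillichshammer (2024) for $1<p<\infty$, and by Dick (2026b) for $p=1$. With arbitrary coefficients, exponential growth was proved for $p=2$ by Novak and Woźniakowski (2001), and for $p=2\ell/(2\ell-1)$, $\ell\in\mathbb N$, by Novak and Pillichshammer (2023). The bases of the lower bounds in Novak and Pillichshammer (2024) are $1+O(p^{-1}\log\log p)$ as $p\to\infty$. That paper asks for better bases and for a treatment of arbitrary coefficients.

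One of the proofs in HNWW points to the region between these two kinds of result. It bounds the star discrepancy through the average $L_p$-star discrepancy with $p=2kd$, an exponent that grows with the dimension. Gnewuch (2005) sharpened the estimate of this average by symmetrization, and for even $p\ge2d$ his bound gives $n_p^*(d,\varepsilon)=O(p\varepsilon^{-2})$. We ask how far $p$ can be lowered before the linear dependence on $d$ is lost, and what takes its place.

The answer is that the transition occurs at $p=d$. For $\varepsilon\in(0,1/2)$ we prove

$$c_\varepsilon d\le n_p(d,\varepsilon)\le n_p^*(d,\varepsilon)\le Cd\varepsilon^{-2}\qquad\text{if }2\le d\le p\le\infty.\tag{3}$$

For $\varepsilon\in(0,1)$ we prove

$$(c_\varepsilon p)^{d/p}\le n_p^+(d,\varepsilon)\le n_p^*(d,\varepsilon)\le(Cp)^{d/p}\varepsilon^{-2}\qquad\text{if }2\le p\le d.\tag{4}$$

Here $C$ is an absolute constant and $c_\varepsilon>0$ depends only on $\varepsilon$. The lower bound in (4) has content only when $p>1/c_\varepsilon$.

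Our main result concerns arbitrary coefficients, which obey a different law. For fixed $\varepsilon\in(0,1)$,

$$\log n_p(d,\varepsilon)=(1+o(1))\,\frac dp\,\log\Big(\frac{p^2}{d}+\log p\Big)\qquad\text{as }p\to\infty,\text{ uniformly in }d\ge p.\tag{5}$$

For fixed $\varepsilon<1/2$, these three results give the following orders of the inverse.

| range of $p$ | equal or nonnegative coefficients | arbitrary coefficients |
|---|---|---|
| $p\ge d$ | $\Theta(d)$ | $\Theta(d)$ |
| $p=\alpha d$, $0<\alpha<1$ | $\Theta(d^{1/\alpha})$ | $d^{1/\alpha+o(1)}$ |
| $p=d^\gamma$, $1/2<\gamma<1$ | $d^{(\gamma+o(1))d/p}$ | $d^{(2\gamma-1+o(1))d/p}$ |
| $p\le d^{1/2}$, $p\to\infty$ | $p^{(1+o(1))d/p}$ | $(\log p)^{(1+o(1))d/p}$ |

Two consequences stand out. First, among exponents $p=p(d)\to\infty$, polynomial dependence on $d$ holds exactly when $p$ is at least of order $d$. Hence the choice of exponent in HNWW cannot be reduced by more than a constant factor (see Remark 1).

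Second, negative coefficients can be much more efficient than nonnegative ones. They do not change the exponent of $d$ in the polynomial range. For every sufficiently large fixed $p$, however, they reduce the number of points by a factor exponential in $d$. We do not determine the exact base of the exponential for a fixed $p$, and we do not know whether negative coefficients lower it for $p=2$.

The upper bounds are proved in Section 2. For equal coefficients they follow from a moment inequality of Latała (1997). For (5) we sample from several deliberately biased distributions and remove the bias by Richardson extrapolation.

The lower bounds are proved in Section 3. As in Novak and Pillichshammer (2024), we test against the worst case function of the empty rule. We also exclude unwanted points by shortening a few edges of the box, a device familiar from Aistleitner and Hinrichs (2016). The main new tool is Lemma 3, an inequality that tensorizes over the coordinates and does not involve the signs or sizes of the coefficients.

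We use the following notation for finite $p\ge2$. Put

$$\lambda=d/p,\qquad 1/p+1/q=1,\qquad \Lambda=p/\lambda+\log p.$$

The letter $C$ denotes absolute constants, which may change from line to line. It is convenient to substitute $\mathbf y=\mathbf 1-\mathbf x$ and $\mathbf s_i=\mathbf 1-\mathbf t_i$. Then (1) becomes $V-F$, where

$$V(\mathbf y)=\prod_{j=1}^d(1-y_j),\qquad F=\sum_{i=1}^na_i1_{[\mathbf 0,\mathbf s_i)}.$$

We call $F$ a *rule* with *nodes* $\mathbf s_i=(s_{i1},\dots,s_{id})$. Let $\mu$ be the product probability measure with density $(p+1)^dV^p$, so that $\mu\{y_j\ge w\}=(1-w)^{p+1}$. The relative error of $F$ is

$$e_p(F)=\frac{\|F-V\|_p}{\|V\|_p}=\Big(\int|F/V-1|^p\,d\mu\Big)^{1/p}.\tag{6}$$

The symbols $V$, $\mu$ and $e_p$ are used in every dimension.

## 2. Upper bounds

Both constructions in this section are probabilistic and use the following estimate.

**Lemma 1.** *Let $p\ge2$, and let $S$ be binomial with parameters $n$ and $u$. Then*

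$$\mathbb E|S-nu|^p\le C^p\Big((pnu)^{p/2}+\sum_{k\in\mathbb N,\ k\le p/2}k^p(nu/p)^k\Big)\tag{7}$$

*and*

$$\mathbb E|S-nu|^p\le C^p\big((pnu)^{p/2}+p^pnu\big).\tag{8}$$

*Proof.* Latała (1997, Corollary 2) proved that independent, identically distributed symmetric random variables satisfy

$$\|X_1+\dots+X_n\|_p\le C\sup_{2\le s\le p}\frac ps\Big(\frac np\Big)^{1/s}\|X_1\|_s .$$

We symmetrize the Bernoulli summands of $S$ and put $k=p/s$. This gives

$$\|S-nu\|_p\le C\sup_{1\le k\le p/2}k\,(nu/p)^{k/p}.$$

If $nu\ge p$, the supremum is attained at $k=p/2$ and is at most $(pnu)^{1/2}$. If $nu<p$, replacing $k$ by $\lfloor k\rfloor$ loses at most a factor $2$, which gives (7). In this case the supremum is also at most $p(nu)^{1/p}$, which gives (8). ∎

### 2.1. Equal coefficients

**Theorem 1.** (a) *For $2\le p\le d$ and $\varepsilon\in(0,1)$ we have $n_p^*(d,\varepsilon)\le(Cp)^{d/p}\varepsilon^{-2}$.*

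(b) *For $n\ge d\ge2$ there is a rule $F$ with $n$ nodes and coefficients $1/n$ such that*

$$e_p(F)\le Cd^{1/2}n^{-1/2}\qquad\text{for all }p\in[d,\infty].$$

*Consequently $n_p^*(d,\varepsilon)\le Cd\varepsilon^{-2}$ for these $p$.*

*Proof.* Take $n$ independent uniformly distributed nodes with coefficients $1/n$, and let $2\le p\le d$. Then $nF(\mathbf y)$ is binomial with parameters $n$ and $V(\mathbf y)$. Since $\int V^k=(k+1)^{-d}\le k^{-d}$, inequality (7) gives

$$\mathbb E\|F-V\|_p^p\le\Big(\frac Cn\Big)^p\Big((pn)^{p/2}(2/p)^d+\sum_{k\le p/2}k^{p-d}(n/p)^k\Big).$$

Because $p\le d$, the logarithm of $k^{p-d}(n/p)^k$ is convex in $k$. Each term is therefore at most the larger of the values at $k=1$ and $k=p/2$. These values are $n/p$ and $2^{-p}(pn)^{p/2}(2/p)^d$. There are at most $2^p$ terms, so

$$\big(\mathbb E\,e_p(F)^p\big)^{1/p}\le C\big(3^\lambda(p/n)^{1/2}+(p+1)^\lambda n^{-1/q}\big).\tag{9}$$

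We have $\lambda\ge1$, $q\le2$ and $p+1\le3p^{1/q}$. Hence the right side of (9) is at most $\varepsilon$ when $n\ge(C'p)^\lambda\varepsilon^{-2}$, with a large absolute constant $C'$. This proves (a).

For (b), apply (9) with $p=d$. For $n\ge d$,

$$(d+1)n^{-1/q}\le2d^{1/d}(d/n)^{1/q}\le4(d/n)^{1/2}.$$

By Markov's inequality, $e_d(F)\le C(d/n)^{1/2}$ with probability at least $3/4$. By HNWW (see also Aistleitner and Hofer (2014)), $\|F-V\|_\infty\le C(d/n)^{1/2}$ with probability at least $1/2$. Fix nodes with both properties. For $p\ge d$,

$$\|F-V\|_p\le\|F-V\|_d^{d/p}\,\|F-V\|_\infty^{1-d/p}\le C(d/n)^{1/2}(d+1)^{-d/p}.$$

Finally, $((p+1)/(d+1))^{d/p}\le(p/d)^{d/p}\le e^{1/e}$. ∎

### 2.2. Coefficients of both signs

The factor $(p+1)^\lambda$ in (9) comes from boxes that contain a single point. It can be reduced by making most coordinates of every node small. This creates a bias, which we cancel with negative coefficients.

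**Theorem 2.** *For fixed $\varepsilon\in(0,1)$, as $p\to\infty$ and uniformly in $d\ge p$,*

$$\log n_p(d,\varepsilon)\le(1+o(1))\,\lambda\log\Lambda .$$

*Proof.* Fix $\eta\in(0,1)$ and put $K=\max(6,\,2\eta^{-1}\log(2/\varepsilon))$. Choose $\lambda_0\ge\max(2K,1/\eta)$ such that $2+3\log\lambda\le\eta\lambda$ for all $\lambda\ge\lambda_0$.

If $\lambda\le\lambda_0$, then $\log p\le\log\Lambda+\log\lambda_0$, and the claim follows from Theorem 1(a). So assume $\lambda>\lambda_0$, and let $p$ be large in terms of $\varepsilon$ and $\eta$. Put

$$v=K\Lambda,\qquad w=v/p,\qquad m=\lceil\eta\lambda\rceil,\qquad f=1/\log p.$$

Then $1/p\le w\le1$ and $m\le2\eta\lambda$. Let $\ell(\mathbf y)$ be the number of indices $j$ with $y_j\ge w$.

*The biased distributions.* For $u\in[0,1]$, form a random node $\mathbf s$ with independent coordinates as follows. Draw $U_j$ uniformly from $[0,1]$. Put $s_j=U_j$ with probability $u$, and $s_j=\min(U_j,w)$ otherwise. With the convention $0^0=1$,

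$$V_u(\mathbf y):=\mathbb P\{\mathbf y<\mathbf s\}=V(\mathbf y)\,u^{\ell(\mathbf y)}.$$

We only use $u\le f$, and we extrapolate to $u=1$.

*Extrapolation.* For $k=0,\dots,m$ let

$$u_k=\frac{kf}{m},\qquad c_k=\prod_{i\ne k}\frac{1-u_i}{u_k-u_i}.$$

Then

$$\sum_{k=0}^m|c_k|\le\Big(\frac mf\Big)^m\frac{2^m}{m!}\le(2e\log p)^m\le v^{2\eta\lambda}.\tag{10}$$

The number $\sum_kc_ku_k^\ell$ is the value at $1$ of the polynomial that interpolates $u^\ell$ at $u_0,\dots,u_m$. It equals $1$ for $\ell\le m$. For $\ell>m$, the divided difference form of the interpolation error gives

$$1-\sum_kc_ku_k^\ell=\prod_{k=0}^m(1-u_k)\sum_{i=0}^{\ell-m-1}h_i(u_0,\dots,u_m),$$

where $h_i$ is the complete homogeneous symmetric polynomial of degree $i$. This lies in $[0,1]$, because $\sum_{i\ge0}h_i=\prod_k(1-u_k)^{-1}$. Hence

$$\Big|V-\sum_kc_kV_{u_k}\Big|\le V\,1_{\{\ell>m\}}.$$

We have $d/m\le p/\eta$, $v\ge6\log p$ and $vm\ge K\eta p$. Therefore

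$$\mu\{\ell>m\}\le\binom dme^{-vm}\le\Big(\frac{ep}{\eta}e^{-v}\Big)^m\le e^{-vm/2}\le(\varepsilon/2)^p,$$

and so

$$\Big\|V-\sum_kc_kV_{u_k}\Big\|_p\le\frac\varepsilon2\|V\|_p.\tag{11}$$

*Sampling.* Put $\delta=\frac12\varepsilon v^{-2\eta\lambda}$. By (10) and (11), it remains to approximate each $V_u$, $u\le f$, by a rule with error at most $\delta\|V\|_p$.

Call a node *good* if at most $2fd$ of its coordinates exceed $w$. Put

$$\widetilde V(\mathbf y)=\mathbb P\{\mathbf s\text{ is good and }\mathbf y<\mathbf s\}.$$

By Chernoff's inequality, and since $fd=\lambda p/\log p$ and $v\le p$,

$$0\le V_u-\widetilde V\le e^{-fd/3}\le\tfrac12\delta\|V\|_p .$$

We also have $\widetilde V\le V$. Since $w\ge1/p$,

$$\int\widetilde V\le w^{(1-2f)d}\le(e^2w)^d.$$

Draw $N$ independent nodes, discard those that are not good, and give the others the coefficient $1/N$. Call the resulting rule $F_u$. Then $NF_u(\mathbf y)$ is binomial with parameters $N$ and $\widetilde V(\mathbf y)$. Inequality (8) yields

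$$\frac{\big(\mathbb E\|F_u-\widetilde V\|_p^p\big)^{1/p}}{\|V\|_p}\le C\big(2^\lambda(p/N)^{1/2}+p\,(15v)^\lambda N^{-1/q}\big).$$

This is at most $\delta/2$ for $N=\lceil(4Cp/\delta)^2(15v)^{q\lambda}\rceil$. Fixing suitable realizations, we obtain a rule $F=\sum_kc_kF_{u_k}$ with $e_p(F)\le\varepsilon$ and at most $(m+1)N$ nodes. Now

$$\log((m+1)N)\le q\lambda\log(15v)+4\eta\lambda\log v+2\log p+\log\lambda+O_\varepsilon(1).$$

Since $\log p\le\log\Lambda+\log\lambda$, the choice of $\lambda_0$ gives $2\log p+\log\lambda\le\eta\lambda\log\Lambda$. Also $q\to1$ and $\Lambda\ge\log p\to\infty$. The total is thus at most $(1+5\eta+o(1))\lambda\log\Lambda$, and $\eta$ was arbitrary. ∎

## 3. Lower bounds

Put $g(y)=p(1-y)^{p-1}$, which is a probability density on $[0,1]$. Define

$$I(H)=\int_{[0,1]^d}H(\mathbf y)\prod_{j=1}^dg(y_j)\,d\mathbf y.$$

The weight is a multiple of $V^{p-1}$, so Hölder's inequality for $I(H)$ is an equality when $H=V$. Thus

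$$|I(H)|\le I(V)\frac{\|H\|_p}{\|V\|_p},\qquad I(V)=\Big(\frac p{p+1}\Big)^d\ge e^{-d/p}.\tag{12}$$

The next lemma lets us remove nodes by fixing some of the variables.

**Lemma 2.** *Let $F$ be a rule and $J$ a proper subset of $\{1,\dots,d\}$. Let $E\subset[0,1)^J$ be a Borel set with $\mu(E)>0$. Then there are $\mathbf y_J\in E$ and a rule $F'$ in the other $d-|J|$ variables such that*

$$e_p(F')\le\mu(E)^{-1/p}e_p(F).$$

*The nodes of $F'$ are the projections of those $\mathbf s_i$ that satisfy $s_{ij}>y_j$ for all $j\in J$.*

*Proof.* For each $\mathbf y_J$, the function $F'=F(\mathbf y_J,\cdot)/V(\mathbf y_J)$ is a rule with the stated nodes. By (6) and Fubini's theorem, the mean of $e_p(F')^p$ with respect to $d\mu(\mathbf y_J)$ is $e_p(F)^p$. Its mean over $E$ is therefore at most $e_p(F)^p/\mu(E)$. ∎

For empty $J$ we take $F'=F$ and $\mu(E)=1$.

### 3.1. The range $p\ge d$

The lower bound of HNWW does not carry over to finite $p$, since it uses the values of (1) at individual boxes. The following argument works for all $p\ge d$.

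**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that $n_p(d,\varepsilon)\ge c_\varepsilon d$ whenever $2\le d\le p\le\infty$.*

*Proof.* For a fixed rule, $e_p(F)\to e_\infty(F)$ as $p\to\infty$. After increasing $\varepsilon$ slightly we may thus assume that $p$ is finite.

Choose $K\ge2$ large and then $c\in(0,1/2)$ small, so that $\varepsilon'=\varepsilon e^{4cK^2}$ satisfies

$$\varepsilon'+\frac{\varepsilon'+3K^2e^{-K/2}}{1-1/K}<1-e^{-K^2}.\tag{13}$$

This is possible because $\varepsilon<1/2$. At least one node is always needed, so we may assume $w:=K^2/d\le1/2$.

Suppose that $F$ has at most $cd$ nodes and $e_p(F)\le\varepsilon$. For each node that has a coordinate at most $w$, put the index of one such coordinate into $J$. Then $|J|\le cd$, and $E=[w,1)^J$ satisfies $\mu(E)^{1/p}\ge e^{-4cK^2}$.

Lemma 2 gives a rule $F'$ in dimension $d'\ge d/2$ with $e_p(F')\le\varepsilon'$. All coordinates of its nodes exceed $w$. Hence $F'$ equals a constant $a$ on $Q=[0,w]^{d'}$.

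We now work in dimension $d'$ and put $\lambda'=d'/p\le1$. On $Q'=[w/K,w]^{d'}$ we have $V\le e^{-K/2}$. Moreover,

$$\frac{w^{\lambda'}}{\|V\|_p}=\Big(\frac{K^2(p+1)}d\Big)^{\lambda'}\le K^2(2/\lambda')^{\lambda'}\le3K^2.$$

It follows that

$$\|a\|_{L_p(Q)}\le\frac{\|a\|_{L_p(Q')}}{1-1/K}\le\frac{\varepsilon'+3K^2e^{-K/2}}{1-1/K}\,\|V\|_p .$$

On the other hand,

$$\|a\|_{L_p(Q)}+\varepsilon'\|V\|_p\ge\|V\|_{L_p(Q)}=\big(1-(1-w)^{p+1}\big)^{\lambda'}\|V\|_p\ge(1-e^{-K^2})\|V\|_p .$$

These two estimates contradict (13). ∎

Theorems 1(b) and 3 prove (3).

### 3.2. Nonnegative coefficients

We show that a fixed share of $I(F)$ is carried by nodes whose coordinates have a geometric mean bounded away from zero. The coefficient of such a node must be small.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $n_p^+(d,\varepsilon)\ge(c_\varepsilon p)^{d/p}$ whenever $2\le p\le d$.*

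*Proof.* Let $F$ have $n$ nodes and coefficients $a_i\ge0$, and let $e_p(F)\le\varepsilon$. Define

$$\pi_i=\frac{a_i}{I(V)}\prod_{j=1}^d\big(1-(1-s_{ij})^p\big),\qquad\gamma_i=\prod_{j=1}^d\max(s_{ij},1/p)^{1/d}.$$

By (12), $\sum_i\pi_i=I(F)/I(V)\le2$.

We first bound a single $\pi_i$. Positivity gives

$$a_i\prod_js_{ij}^{1/p}\le\|F\|_p\le2p^{-\lambda}.$$

For $s\in[0,1]$ we also have

$$1-(1-s)^p\le\min(1,ps)\le\Big(\frac{s}{\max(s,1/p)}\Big)^{1/p}.$$

Together with (12), these estimates yield

$$\pi_i\le2\Big(\frac e{p\gamma_i}\Big)^\lambda.\tag{14}$$

Next, for $\mathbf z\in[0,1)^d$, define $T_{\mathbf z}$ by $(T_{\mathbf z}\mathbf y)_j=z_j+(1-z_j)y_j$. Then $V\circ T_{\mathbf z}=V(\mathbf z)V$, and the Jacobian of $T_{\mathbf z}$ is $V(\mathbf z)$. Hence

$$\|F\circ T_{\mathbf z}-V(\mathbf z)V\|_p\le\varepsilon V(\mathbf z)^{-1/p}\|V\|_p .$$

The inequality $T_{\mathbf z}\mathbf y<\mathbf s_i$ implies both $\mathbf z<\mathbf s_i$ and $\mathbf y<\mathbf s_i$. Using positivity and (12), we get

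$$\sum_{i:\ \mathbf z<\mathbf s_i}\pi_i\ge\frac{I(F\circ T_{\mathbf z})}{I(V)}\ge V(\mathbf z)-\frac{\varepsilon}{V(\mathbf z)}.\tag{15}$$

Choose $b\in(0,1)$ with $(1-\sqrt b)^2\ge(1+\varepsilon)/2$. Let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. Put $z_j=U_j^{d/b}$ if this number is at least $1/p$, and $z_j=0$ otherwise. Then

$$\mathbb P\{\mathbf z<\mathbf s_i\}\le\gamma_i^b,\qquad\mathbb E(1-V(\mathbf z))\le\sum_j\mathbb Ez_j\le b.$$

Thus $V(\mathbf z)\ge1-\sqrt b$ with probability at least $1-\sqrt b$. The left side of (15) is always nonnegative, so taking expectations gives

$$\sum_i\pi_i\gamma_i^b\ge(1-\sqrt b)^2-\varepsilon\ge\frac{1-\varepsilon}2.$$

Let $\gamma=((1-\varepsilon)/8)^{1/b}$. The nodes with $\gamma_i<\gamma$ contribute at most $(1-\varepsilon)/4$ to this sum. The other nodes therefore have total weight $\sum\pi_i\ge(1-\varepsilon)/4$. By (14),

$$n\ge\frac{1-\varepsilon}8\Big(\frac{\gamma p}e\Big)^\lambda.$$

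Since $\lambda\ge1$, the theorem follows. ∎

Theorems 1(a) and 4 prove (4).

**Remark 1.** Theorem 6 of HNWW bounds the star discrepancy under a hypothesis which requires, in particular, that the average $L_p$-star discrepancy be at most $B^{1/p}$. Here

$$B=\int_{[h,1)^d}(1-x_1\cdots x_d)^p\,d\mathbf x,\qquad h=(1+\varepsilon)^{-1/d}.$$

Since $1-h\le\varepsilon/d$, we have $B\le\varepsilon^p(\varepsilon/d)^d$. For $p\le d$ and $\varepsilon\le1/2$ this gives $B^{1/p}\le\varepsilon(p+1)^{-d/p}$. By Theorem 4, the hypothesis then needs at least $(c_\varepsilon p)^{d/p}$ points. This remains true if the average is replaced by the minimum over all point sets.

**Remark 2.** For fixed $p$ and $d$, the relative error of random points is asymptotically at most $C_p\alpha_p^dn^{-1/2}$ as $n\to\infty$, with $\alpha_p=1+O(1/p)$. See Hinrichs and Weyhausen (2012) and Novak and Pillichshammer (2025). Remark 4 of the latter paper raises the possibility that such a bound holds for all $n$ and $d$. Theorem 4 excludes this for large $p$. It also shows that the bounds quoted there as (13) and (14) need a restriction on the parameters, such as $p\ge2d$.

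### 3.3. Arbitrary coefficients

Without positivity, no single coefficient can be bounded as in (14). The next lemma is a substitute. It allows cancellation between nodes at the price of an exponent $r>1$, which may be arbitrarily close to $1$.

**Lemma 3.** *Let $p\ge2$, $r>1$ and $\kappa=5^{1/(r-1)}$. Let $1/p\le w\le1$ and $v=pw$. For a rule $F$ with arbitrary real coefficients, let $\sigma_i$ be the number of indices $j$ with $s_{ij}\le w$. Then*

$$|I(F)|\le\Big(\frac{11}w\Big)^{d/p}\Big(\sum_{i=1}^nv^{\kappa\sigma_i/p}\Big)^r\|F\|_p.\tag{16}$$

*Proof.* We use induction on $d$. The statement is trivial if $n=0$. It is also trivial if $d=0$, since then $F$ is a number and $|I(F)|=\|F\|_p$.

Let $d,n\ge1$. Write $F_y$ for the rule in $d-1$ variables obtained by setting the first variable equal to $y$. Put

$$S(y)=I(F_y),\qquad\phi(y)=\|F_y\|_p .$$

Then $I(F)=\int_0^1gS$ and $\|F\|_p=\|\phi\|_p$.

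Let $\sigma_i'$ count the indices $j\ge2$ with $s_{ij}\le w$. Let $\nu$ be the measure on $[0,1]$ which, for each $i$, places the mass $v^{\kappa\sigma_i'/p}$ at $s_{i1}$. Put

$$M=\nu([0,1]),\qquad f=\nu([0,w])/M,\qquad A=(11/w)^{(d-1)/p}M^r.$$

By the inequality between the arithmetic and geometric means,

$$\sum_iv^{\kappa\sigma_i/p}=M\big(1-f+fv^{\kappa/p}\big)\ge Mv^{\kappa f/p}.$$

It therefore suffices to show that

$$\int_0^1g|S|\le A\,(11/w)^{1/p}\,v^{\kappa f/p}\,\|\phi\|_p.\tag{17}$$

The induction hypothesis gives $|S(y)|\le A\phi(y)$. We shall also use the elementary bound

$$\|\psi\|_q\le\|\psi\|_\infty^{1/p}\|\psi\|_1^{1/q}.\tag{18}$$

CASE 1: $f\ge1/\kappa$. By (18), $\|g\|_q\le p^{1/p}=w^{-1/p}v^{1/p}$. Hölder's inequality now gives (17).

CASE 2: $f<1/\kappa$. For $0\le y\le w/2<z\le w$, put $\theta=\theta(y,z)=\nu((y,z])/M$. The rule $F_z$ consists of the nodes with $s_{i1}>z$. The rule $F_y-F_z$ consists of the nodes with $y<s_{i1}\le z$. Applying the induction hypothesis to both, we obtain

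$$|S(y)|\le|S(z)|+|S(y)-S(z)|\le A\big((1-\theta)^r\phi(z)+\theta^r(\phi(y)+\phi(z))\big).$$

Since $\theta\le1/\kappa$, we have $5\theta^r\le\theta$, and hence $0\le(1-\theta)^r\le1-5\theta^r$. Thus

$$|S(y)|\le A\big((1-4\theta^r)\phi(z)+\theta^r\phi(y)\big).\tag{19}$$

For $y\le w/2$ we average (19) over $z\in(w/2,w]$. For $y>w/2$ we use $|S(y)|\le A\phi(y)$. This gives

$$\int_0^1g|S|\le A\int_0^1(\psi_1+\psi_2)\phi,$$

with the nonnegative functions

$$\psi_1(z)=\frac2w1_{(w/2,w]}(z)\int_0^{w/2}g(y)\big(1-4\theta(y,z)^r\big)\,dy+g(z)1_{(w/2,1]}(z),$$

$$\psi_2(y)=g(y)1_{[0,w/2]}(y)\,\frac2w\int_{w/2}^w\theta(y,z)^r\,dz.$$

Let $\xi=\int\psi_2$. Then $\int\psi_1=1-4\xi$.

Since $w\,g(w/2)\le ve^{-v/4}<2$, we have $\psi_1\le4/w$. By (18) and $q\le2$,

$$\|\psi_1\|_q\le(4/w)^{1/p}(1-4\xi)^{1/q}\le(4/w)^{1/p}(1-2\xi).$$

Next, $\psi_2\le p\le2^{p-1}$. By (18) and Young's inequality,

$$\|\psi_2\|_q\le(2\xi)^{1/q}\le2\xi+1/p.$$

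Adding the two bounds, we find

$$\|\psi_1+\psi_2\|_q\le(4/w)^{1/p}(1+1/p)\le(4e/w)^{1/p}.$$

Since $4e<11$ and $v\ge1$, Hölder's inequality gives (17). ∎

Inequality (16) is useful when all $\sigma_i$ are small compared with $d$. We arrange this by means of Lemma 2. There are two ways of doing so, and they account for the two terms of $\Lambda$.

**Theorem 5.** *For fixed $\varepsilon\in(0,1)$, as $p\to\infty$ and uniformly in $d\ge p$,*

$$\log n_p(d,\varepsilon)\ge(1-o(1))\,\lambda\log\Lambda.$$

*Proof.* Fix $\eta\in(0,1/2)$ and put

$$r=1+\eta,\qquad\kappa=5^{1/\eta},\qquad\beta=\eta/\kappa.$$

Let $p$ be large in terms of $\varepsilon$ and $\eta$. Let $F$ be a rule with $n$ nodes and $e_p(F)\le\varepsilon$. We may assume that

$$\log n\le\lambda\log\Lambda.\tag{20}$$

Given $v$ and $w=v/p$, call the $i$th node *heavy* if $\sigma_i>\beta d$. We shall find a number $v\in[1,p]$, a set $J$ with $|J|\le\eta d$, and a set $E\subset[0,1)^J$ with the following properties:

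(i) $\log v=(1+o(1))\log\Lambda$;

(ii) $\mu(E)\ge\varepsilon^{p/2}$;

(iii) for each $\mathbf y_J\in E$ and each heavy node $\mathbf s_i$, there is $j\in J$ with $y_j\ge s_{ij}$.

CASE 1: $p/\lambda\ge\log p$. Here $\log p\le\Lambda\le2p/\lambda$. Take $v=\Lambda/\log^2\Lambda$. Then (i) holds and $w\le1/2$.

Draw $k=\lceil\beta^{-1}\lambda\log\Lambda\rceil$ indices independently and uniformly from $\{1,\dots,d\}$. A given heavy node has $s_{ij}>w$ at all of them with probability less than $e^{-\beta k}$. By (20), $e^{-\beta k}\le1/n$. Hence there is a set $J$ with

$$|J|\le k\le2\beta^{-1}\lambda\log\Lambda\le\eta d$$

such that every heavy node has $s_{ij}\le w$ for some $j\in J$.

The set $E=[w,1)^J$ satisfies (iii). It also satisfies (ii), because

$$\mu(E)=(1-w)^{(p+1)|J|}\ge e^{-4v|J|}\ge\exp\Big(-\frac{16p}{\beta\log\Lambda}\Big).$$

CASE 2: $p/\lambda<\log p$. Here $\log p\le\Lambda\le2\log p$. Take $v=\frac14\log p$, so that (i) holds. By (20),

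$$\log n\le\frac dp\log(2\log p).\tag{21}$$

Put each index into $J$ independently with probability $\eta/2$. We want $|J|\le\eta d$, and we want every heavy node to have $s_{ij}\le w$ for at least $\beta\eta d/4$ indices $j\in J$. By Chernoff's inequality, this fails with probability at most $e^{-\eta d/6}+ne^{-\beta\eta d/16}$. That is less than $1$ by (21). Fix such a set $J$.

Let $E$ be the set of all $\mathbf y_J$ that satisfy the condition in (iii). Under $\mu$, the events $\{y_j\ge w\}$ are independent, and each has probability $(1-w)^{p+1}\ge e^{-2v}=p^{-1/2}$. Therefore, again by (21),

$$1-\mu(E)\le n\exp\big(-\beta\eta\,d\,p^{-1/2}/4\big)\le1/2.$$

This gives (ii).

In both cases, Lemma 2 yields a rule $F'$ in dimension $d'\ge(1-\eta)d$ with $e_p(F')\le\sqrt\varepsilon$. It has at most $n$ nodes, and by (iii) each of them has at most $\beta d$ coordinates in $[0,w]$. By (12),

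$$I(F')\ge(1-\sqrt\varepsilon)\,e^{-d'/p},\qquad\|F'\|_p\le2p^{-d'/p}.$$

Since $\kappa\beta=\eta$, Lemma 3 gives

$$(1-\sqrt\varepsilon)\,e^{-d'/p}\le2\,(11/v)^{d'/p}\big(nv^{\eta\lambda}\big)^r.$$

We have $11e<30$ and $v\to\infty$, so

$$n^r\ge\frac{1-\sqrt\varepsilon}2\Big(\frac v{30}\Big)^{(1-\eta)\lambda}v^{-r\eta\lambda}.$$

Using (i) and $\lambda\ge1$, we conclude that

$$\log n\ge\Big(\frac{1-\eta}{1+\eta}-\eta-o(1)\Big)\lambda\log\Lambda.$$

Since $\eta$ was arbitrary, the proof is complete. ∎

Theorems 2 and 5 prove (5). We close with the resulting description of the polynomial range.

**Corollary 1.** *Let $\varepsilon\in(0,1/2)$ be fixed, and let $p=p(d)\to\infty$ as $d\to\infty$.*

(a) *Each of $n_p(d,\varepsilon)$, $n_p^+(d,\varepsilon)$ and $n_p^*(d,\varepsilon)$ is bounded by a polynomial in $d$ if and only if $\liminf p/d>0$.*

(b) *If $p/d\to\alpha\in(0,\infty]$, then each of them equals $d^{\max(1,1/\alpha)+o(1)}$.*

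(c) *Each of $n_p^+(d,\varepsilon)$ and $n_p^*(d,\varepsilon)$ is $O(d)$ if and only if $p\ge d-O(d/\log d)$.*

*Proof.* The values of $d$ with $p\ge d$ are covered by (3), so let $\lambda\ge1$. We have

$$\log d=\log p+\log\lambda\le\log\Lambda+2\log\lambda.$$

If $\lambda\to\infty$ along a subsequence, then $\log d=o(\lambda\log\Lambda)$ along it. By (5) and (2), all three numbers then grow faster than any polynomial.

If $\lambda$ is bounded, then $\log\Lambda=(1+o(1))\log d$, and (5) gives $n_p(d,\varepsilon)=d^{\lambda+o(1)}$. By (4), the other two numbers are of exact order $d^\lambda$. This proves (a) and (b). Finally, $d^\lambda=O(d)$ holds exactly when $(\lambda-1)\log d$ is bounded, which proves (c). ∎
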